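# Irreducible Systems and Order Bounds for Parametric Moment Matching with Both Stability and Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of states needed to match the parametric moment of a linear single-input single-output system, while preserving both asymptotic stability and $(\mathcal Q,\mathcal S,\mathcal R)$-dissipativity, is studied. Models are required to be continuous in the parameter, the $\nu\ge2$ interpolation points are simple and imaginary, and the supply rate is indefinite with $\mathcal R\ge0$. For minimal, stable, strictly dissipative systems, $\nu$ states suffice for either property alone, and for both if $\mathcal Q\le0$. For every such supply rate with $\mathcal Q>0$ and every $n\ge2$, a system of this class is constructed which has order $n$, is affine in one parameter, and cannot lose a single state if both properties are kept. This remains true if only one frequency is matched, with a relative error of 50%. Yet $3\nu/2+2$ states suffice at each fixed parameter value. The gap is measured by an integer $\mu$ computed from the parametric moment: if $\mathcal Q>0$ and a stable dissipative system has positive supply at the interpolation points, the least order lies between $\mu$ and $\mu+\nu$. Each bound is attained by an example, and the upper bound comes from a construction that uses only the parametric moment.

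## I. Introduction

Models used in design and control often combine a large state with parameters that describe geometry or operating conditions. Parametric model reduction seeks one small model that can replace such a system on the whole parameter set [1], [2]. The small model should also inherit the properties on which later analysis relies, chiefly stability and dissipativity.

Moment matching is attractive here because the reduced order is set by the number $\nu$ of interpolation points, and not by the order $n$ of the system. Without parameters, the remaining freedom can be used to impose stability, passivity or a gain bound [3], or a port-Hamiltonian structure [4]; see [5] for stable interpolants of bounded degree. With parameters, interpolation for all parameter values is obtained in [6], and stable or port-Hamiltonian parametric models are computed by optimisation in [7].

The closest work is that of Zhang, Mao, Shakib and Scarciotti [8], who introduce the parametric moment and ask for matching models that keep stability, dissipativity, or both. Their Theorem 3 gives a model of order $\nu$ which is stable when built from a Lyapunov function, and dissipative when built from a storage function. For strictly dissipative systems with $\mathcal Q\le0$ one function plays both roles. For $\mathcal Q>0$ it need not, and the theorem does not say whether the two properties can be kept together. This case includes the supply rate $uy+\epsilon y^2$ of a system with an arbitrarily small shortage of passivity, and bounds on the sensitivity function of a feedback loop.

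For $\mathcal Q>0$ the problem amounts to interpolation by a stable function with a stable inverse. Such problems arise in strong stabilisation [9], where the controller order cannot be bounded in terms of the plant order [10]. There, however, the nodes lie in the right half-plane. On the imaginary axis we show that the order at a fixed parameter is bounded in terms of $\nu$. The obstruction found here is caused by continuous parameter dependence, and we know of no earlier order bound of this kind for parametric moment matching.

**Contributions.** All results concern single-input single-output (SISO) systems, models continuous in the parameter, simple imaginary interpolation points, and indefinite supply rates with $\mathcal R\ge0$. (1) For every such supply rate with $\mathcal Q>0$, we construct minimal, stable, strictly dissipative systems of any order $n\ge2$ that have no stable and dissipative matching model of order below $n$. Thus [8, Theorem 3] cannot be improved to give both properties, by any method or at any reduced order. (2) The bound survives a 50% matching error and interpolation points that move continuously within a given band. With a proportionally smaller error, it also holds for the total order of a bank of local models. (3) We define a winding index $\mu$ of the parametric moment. For $\mathcal Q>0$ and positive supply at the interpolation points, the least order lies between $\mu$ and $\mu+\nu$, and each end is attained by an example. (4) The model of order $\mu+\nu$ is built from the parametric moment alone, without the system matrices or a storage function.

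**Organisation.** Section II states the problem and collects what can be done with $\nu$ states. Section III defines the winding index and proves the lower bounds. Section IV gives the construction, combines the bounds and illustrates them. Section V concludes.

**Notation.** The imaginary unit is $\iota$, the closed right half-plane is $\mathbb C_{\ge0}$, and $\operatorname{Arg}$ is the principal argument. The spectrum of $A$ is $\sigma(A)$. A matrix or polynomial is Hurwitz if it has no eigenvalue or root in $\mathbb C_{\ge0}$. For $\theta\in\mathbb R^m$ we use the norm
$$
\operatorname{Var}\theta:=|\theta_1|+\sum_{j=1}^{m-1}|\theta_{j+1}-\theta_j|+|\theta_m| .
$$
The argument $p$ is dropped where no confusion can arise.

## II. Parametric Moment Matching with Stability and Dissipativity

We formulate the problem in Section II-A and recall the models of order $\nu$ in Section II-B. Section II-C gives two facts about the case $\mathcal Q>0$.

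### A. Notion of Admissible Model

Let $\mathcal P\subset\mathbb R^d$ be compact and connected. Consider the real SISO system
$$
\dot x=A(p)x+B(p)u,\qquad y=C(p)x, \tag{1}
$$
of order $n$, with constant parameter $p\in\mathcal P$, continuous matrices and transfer function $W(s,p)$. The interpolation points are the eigenvalues of a signal generator $\dot w=Sw$, $u=Lw$, with $S\in\mathbb R^{\nu\times\nu}$.

**Assumption 1.** The pair $(S,L)$ is observable. The eigenvalues of $S$ are simple and consist of $\pm\iota\omega_1,\dots,\pm\iota\omega_m$, with $m\ge1$ and $0<\omega_1<\dots<\omega_m$, and possibly $0$.

This is the setting in which moments are steady-state responses. We write the eigenvalues as $\lambda_j$, $j\in\mathcal I$, where $\lambda_{\pm j}=\pm\iota\omega_j$ and, if present, $\lambda_0=0$.

For $A(p)$ Hurwitz, the *parametric moment* [8, Definition 2] is $C(\cdot)\Pi(\cdot)$, where $A\Pi+BL=\Pi S$. It is in one-to-one correspondence with the functions $W(\lambda_j,\cdot)$, $j\in\mathcal I$. A real model
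$$
\dot\xi=F(p)\xi+G(p)u,\qquad \psi=H(p)\xi, \tag{2}
$$
of order $r\ge1$ and with transfer function $\widehat W$, *matches* the parametric moment if $\sigma(F(p))\cap\sigma(S)=\emptyset$ and $\widehat W(\lambda_j,p)=W(\lambda_j,p)$ for all $j$ and $p$.

Fix a supply rate $\Phi(u,y)=\mathcal Qy^2+2\mathcal Suy+\mathcal Ru^2$. System (1) is *dissipative* if for every $p$ there is a function $V\ge0$ such that, along all trajectories,
$$
V(x(t_2))\le V(x(t_1))+\int_{t_1}^{t_2}\Phi(u,y)\,dt,\qquad t_1\le t_2. \tag{3}
$$

**Assumption 2.** $\mathcal R\ge0$ and $\mathcal S^2>\mathcal Q\mathcal R$.

This excludes only degenerate cases. If $\mathcal R<0$ no system (1) is dissipative, and if $\mathcal S^2\le\mathcal Q\mathcal R$ the supply rate never changes sign.

**Definition 1.** Model (2) is *admissible* if its matrices are continuous and, for every $p\in\mathcal P$, it is asymptotically stable and dissipative. If system (1) is itself admissible, $r^*$ denotes the least order of an admissible model that matches its parametric moment.

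Clearly $r^*\le n$. When $\mathcal Q>0$, set $k=\mathcal Q/\mathcal S$ and $\rho=(1-\mathcal Q\mathcal R/\mathcal S^2)^{1/2}$. Then $\Phi=(\mathcal S^2/\mathcal Q)[(u+ky)^2-\rho^2u^2]$. Rescaling outputs and storage functions changes neither orders nor relative errors. Hence, **whenever $\mathcal Q>0$, we take**
$$
\Phi(u,y)=(u+y)^2-\rho^2u^2,\qquad 0<\rho\le1. \tag{4}
$$
The value $\rho=1$ corresponds to $\mathcal R=0$.

### B. Models of Order $\nu$

The following hypothesis is a strict version of the assumptions of [8, Theorem 3].

**Assumption 3.** System (1) is minimal and asymptotically stable for all $p$. There are a continuous $\mathcal X(\cdot)\succ0$ and $\varepsilon_0>0$ such that, for all $x$, $u$ and $p$,
$$
2x^\top\mathcal X(Ax+Bu)\le\Phi(u,Cx)-\varepsilon_0\|x\|^2. \tag{5}
$$

The next result is essentially [8, Theorem 3]. We add only that strictness removes the spectral side condition imposed there.

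**Theorem 1.** Suppose Assumptions 1–3 hold and $\nu\le n$. Consider model (2) with $F=S-GL$ and $H=C\Pi$.

1. For a suitable constant $G$, the model is continuous, asymptotically stable and matches the parametric moment.
2. For $G=(\Pi^\top\mathcal X\Pi)^{-1}\Pi^\top\mathcal XB$, the model is continuous, dissipative and matches the parametric moment.
3. If $\mathcal Q\le0$, the model in point 2 is admissible, so $r^*\le\nu$.

*Proof.* These models match the moment whenever $\sigma(F)\cap\sigma(S)=\emptyset$ [3]. Point 1 therefore follows by pole placement.

Let $G$ be as in point 2 and put $\widetilde{\mathcal X}=\Pi^\top\mathcal X\Pi$. The proof of [8, Theorem 3] shows that $\Pi$ has full column rank, $\widetilde{\mathcal X}F=\Pi^\top\mathcal XA\Pi$ and $\widetilde{\mathcal X}G=\Pi^\top\mathcal XB$. Setting $x=\Pi\xi$ in (5) gives
$$
2\xi^\top\widetilde{\mathcal X}(F\xi+Gu)\le\Phi(u,H\xi)-\varepsilon_0\|\Pi\xi\|^2 ,
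$$
so the model is dissipative. If $\mathcal Q\le0$, the choice $u=0$ shows that $F$ is Hurwitz, which proves points 2 and 3 in this case.

If $\mathcal Q>0$, the choice $u=-H\xi$ shows that $F-GH$ is Hurwitz. Suppose $a^*F=\lambda a^*$ and $Sb=\lambda b$ with $a,b\ne0$. Then $(a^*G)(Lb)=a^*(S-F)b=0$, and $Lb\neq0$ by observability. Hence $a^*G=0$, so the imaginary number $\lambda$ is an eigenvalue of $F-GH$, a contradiction. ∎

### C. Supply Rates with Positive Output Weight

For the supply rate (4), admissibility is a property of the return difference
$$
U(s,p):=1+\widehat W(s,p)=\frac{\det(sI-F+GH)}{\det(sI-F)}. \tag{6}
$$
We use the Meyer–Kalman–Yakubovich lemma in the following form [11, Section 3.5]. Suppose a SISO system, not necessarily minimal, has a Hurwitz state matrix and a proper transfer function $Z$ with $\operatorname{Re}Z(\iota\omega)\ge c/(1+\omega^2)$ for some $c>0$ and all $\omega$. Then it is passive, with a positive definite quadratic storage function.

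**Lemma 2.** Consider the supply rate (4), fix $p$, and let $F$ be Hurwitz.

1. If (2) is dissipative, then $F-GH$ is Hurwitz and $|U|\ge\rho$ on $\mathbb C_{\ge0}$. In particular $U(0)\ge\rho$.
2. If $U$ has no zero in $\mathbb C_{\ge0}$ and $|U(\iota\omega)|^2\ge\rho^2+c/(1+\omega^2)$ for some $c>0$ and all $\omega$, then (2) is dissipative.

*Proof.* For point 1, start from $\xi(0)=0$. By (3) the integral of the supply is at least $-V(0)$, and scaling the input gives
$$
\int_0^T\big((u+\psi)^2-\rho^2u^2\big)\,dt\ge0\quad\text{for all }T. \tag{7}
$$
The map from $u+\psi$ to $u$, whose transfer function is $1/U$, thus has $L_2$-gain at most $1/\rho$. Hence $|U|\ge\rho$ on $\mathbb C_{\ge0}$, and $F-GH$ is Hurwitz by (6). Both determinants in (6) are then positive at $s=0$.

For point 2, the maximum principle for $1/U$ gives $|U|>\rho$ on $\mathbb C_{\ge0}$. Write $\Phi=v_+v_-$ with $v_\pm=(1\pm\rho)u+\psi$. The system from $v_+$ to $v_-$ has state matrix $F-GH/(1+\rho)$. Its characteristic polynomial is $\det(sI-F)(U+\rho)/(1+\rho)$, which is Hurwitz. Its transfer function $Z=(U-\rho)/(U+\rho)$ satisfies $\operatorname{Re}Z=(|U|^2-\rho^2)/|U+\rho|^2$. Since $U$ is bounded on the imaginary axis, the lemma quoted above applies. ∎

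The second fact rests on the classical monotonicity of the phase of a Hurwitz polynomial [12].

**Lemma 3.** Let (2) be admissible for the supply rate (4). Then $U(\iota\omega,p)$ has an argument $\vartheta(\omega,p)$, continuous on $[0,\infty)\times\mathcal P$, such that
$$
|\vartheta(\omega,p)|<\frac{r\pi}{2},\qquad
\operatorname{Var}\big(\vartheta(\omega_1,p),\dots,\vartheta(\omega_m,p)\big)<r\pi .
$$

*Proof.* For a real monic Hurwitz polynomial $\chi$ with roots $s_1,\dots,s_r$, let
$$
\phi_\chi(\omega)=\sum_{i=1}^r\operatorname{Arg}(\iota\omega-s_i).
$$
This is an argument of $\chi(\iota\omega)$, jointly continuous in $\omega$ and the coefficients. On $[0,\infty)$ it increases strictly from $0$ to the limit $r\pi/2$.

By Lemma 2, the numerator $\chi_1$ and the denominator $\chi_0$ in (6) are both Hurwitz. Put $\vartheta=\phi_{\chi_1}-\phi_{\chi_0}$. The first bound is immediate, and $\vartheta$ vanishes at $0$ and at $\infty$. The points $\omega_j$ divide $[0,\infty)$ into $m+1$ intervals. On each, the absolute increment of $\vartheta$ is smaller than the sum of the increments of $\phi_{\chi_1}$ and $\phi_{\chi_0}$. These sums add up to $r\pi$. ∎

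## III. Lower Bounds on the Reduced Order

Lemma 3 limits the phase available to a model of order $r$. At one parameter value this is a mild restriction, because a moment fixes the phase only modulo $2\pi$. A continuous model, however, must use the same branch on all of $\mathcal P$. Section III-A turns this into a general bound, and Section III-B shows that the bound can equal $n$.

### A. Notion of Winding Index

Let system (1) be admissible for the supply rate (4), and put
$$
z_j(p):=1+W(\lambda_j,p),\qquad j\in\mathcal I .
$$
A *phase* of the parametric moment is a continuous $\theta:\mathcal P\to\mathbb R^m$ with $z_j=|z_j|e^{\iota\theta_j}$ for $j=1,\dots,m$. Phases exist by Lemma 3, and any two differ by a constant vector in $2\pi\mathbb Z^m$.

**Definition 2.** The *winding index* $\mu$ of the parametric moment is the least integer for which some phase satisfies $\operatorname{Var}\theta(p)<\mu\pi$ for all $p\in\mathcal P$.

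**Theorem 4.** Suppose Assumptions 1 and 2 hold, $\mathcal Q>0$, and system (1) is admissible. Then $r^*\ge\mu$.

*Proof.* For an admissible matching model of order $r$, the functions $\vartheta(\omega_j,\cdot)$ of Lemma 3 form a phase with $\operatorname{Var}<r\pi$ on $\mathcal P$. ∎

**Remark 1.** Smooth nonlinear models obey the same bound. Let $\dot\xi=f(\xi,u,p)$, $\psi=h(\xi,p)$, with $f$ and $h$ continuously differentiable and zero at $(\xi,u)=(0,0)$. Suppose that, for each $p$, the origin is locally exponentially stable and (3) holds near it with $V(0)=0$. Suppose also that the model matches the moment as in [8, Section IV-A]: some $q(w,p)$, continuously differentiable in $w$ near $0$ and with $q(0,p)=0$, satisfies
$$
\frac{\partial q}{\partial w}Sw=f(q,Lw,p),\qquad h(q,p)=C\Pi w .
$$
The linearised model is continuous and asymptotically stable. It matches the parametric moment, by the first-order terms of these equations. Applying the input $\delta u$ from the origin, dividing (3) by $\delta^2$ and letting $\delta\to0$ shows that it satisfies (7). This is the only consequence of dissipativity used in Theorem 4, so the order is at least $\mu$.

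### B. An Irreducible Parametric System

We now give the main example. The statement allows for inexact moments, as produced by the approximation methods of [8], for a moving interpolation point, and for several local models.

**Theorem 5.** Suppose Assumption 2 holds and $\mathcal Q>0$. Let $n\ge2$ and let $\mathcal B\subset(0,\infty)$ be a compact interval. There is a system (1) of order $n$ on $\mathcal P=[0,1]$, with $A$ and $C$ affine in $p$ and $B$ constant, which satisfies Assumption 3 and has the following property.

Let $\varpi:[0,1]\to\mathcal B$ be continuous and let $0=p_0<\dots<p_J=1$. Suppose that, for each $i=1,\dots,J$, a model of order $r_i$ is admissible on $[p_{i-1},p_i]$ and satisfies there
$$
\big|\widehat W_i(\iota\varpi(p),p)-W(\iota\varpi(p),p)\big|\le\frac1{2J}\big|W(\iota\varpi(p),p)\big|. \tag{8}
$$
Then $r_1+\dots+r_J\ge n$.

Moreover, $\mu=r^*=n$ for every generator that satisfies Assumption 1 and has some $\omega_j\in\mathcal B$.

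*Proof.* *Step 1: the system.* For $\epsilon\in(0,1)$ let
$$
a=\epsilon+\frac p\epsilon,\qquad b=\epsilon+\frac{1-p}{\epsilon},\qquad
\alpha=s^2+\epsilon s+a,\qquad \beta=s^2+2\epsilon s+b .
$$
Define $W=KW_0$, with $K>0$ and
$$
W_0=\begin{cases}\left(\dfrac\alpha\beta\right)^{q}\dfrac1{s+b}, & n=2q+1,\\[2ex]
\left(\dfrac\alpha\beta\right)^{q}\dfrac{s+a}{\beta}, & n=2q+2.\end{cases} \tag{9}
$$
Since $a,b>\epsilon^2$, the roots of $\alpha$ and $\beta$ are non-real, with real parts $-\epsilon/2$ and $-\epsilon$ respectively. The numerator $N_0$ and denominator $D_0$ in (9) are therefore coprime monic Hurwitz polynomials of degrees $n-1$ and $n$, for every $p$.

Realise each factor $\alpha/\beta=1+(a-b-\epsilon s)/\beta$, and the last factor, in controllable canonical form, and connect them in series. Each section has an affine state matrix and a constant input vector. Its input is $u$ plus a combination of earlier states with affine coefficients. This gives a minimal, asymptotically stable realisation $(A,B,C_0)$ of $W_0$, with $A$ and $C_0$ affine, $B$ constant and $C_0B=1$. Set $C=KC_0$.

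*Step 2: dissipativity for large $K$.* We use the usual high-gain argument for minimum-phase systems of relative degree one [13]. Take a constant $E\in\mathbb R^{(n-1)\times n}$ whose kernel is spanned by $B$. In the coordinates $\zeta=Ex$, $\eta=C_0x$, which are continuous in $p$,
$$
\dot\zeta=A_{11}\zeta+A_{12}\eta,\qquad \dot\eta=A_{21}\zeta+A_{22}\eta+u,\qquad y=K\eta .
$$
Cramer's rule gives $\det(sI-A_{11})=N_0$. Hence $A_{11}^\top M+MA_{11}=-I$ has a continuous solution $M\succ0$. With $v=MA_{12}+A_{21}^\top$ and $V=K(\zeta^\top M\zeta+\eta^2)$,
$$
\dot V=2uy+K\big(-\|\zeta\|^2+2\eta\,v^\top\zeta+2A_{22}\eta^2\big).
$$
Now $2\eta\,v^\top\zeta\le\frac12\|\zeta\|^2+2\|v\|^2\eta^2$. Thus, for $K\ge\frac12+\max_p(2\|v\|^2+2A_{22})$,
$$
\dot V\le 2uy+y^2-\tfrac K2\big(\|\zeta\|^2+\eta^2\big).
$$
Since $2uy+y^2\le\Phi(u,y)$ and $\mathcal P$ is compact, Assumption 3 holds.

*Step 3: the phase.* Let $\varphi=\phi_{N_0}-\phi_{D_0}$, a continuous argument of $W_0(\iota\omega,p)$. As $\epsilon\to0$, we have $a\to0$ and $b\to\infty$ at $p=0$, and the reverse at $p=1$. Evaluating each factor gives, uniformly for $\omega\in\mathcal B$,
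$$
\varphi(\omega,0)\to\frac{(n-1)\pi}{2},\qquad \varphi(\omega,1)\to-\frac{n\pi}{2}.
$$
Fix $\epsilon$ so that both are within $1/20$ of their limits. Then fix $K$ as in Step 2 and so large that $|W(\iota\omega,p)|\ge25$ on $\mathcal B\times[0,1]$. On this set $|\operatorname{Arg}(1+1/W)|<1/20$. Hence $z(p)=1+W(\iota\varpi(p),p)$ has a continuous argument $\theta$ with
$$
\theta(0)-\theta(1)>\big(n-\tfrac12\big)\pi-0.2 . \tag{10}
$$

*Step 4: counting states.* Let $U_i=1+\widehat W_i$, evaluated at $(\iota\varpi(p),p)$. Since $|z|\ge\frac{24}{25}|W|$, condition (8) gives $|U_i/z-1|\le3/(5J)$. By convexity of $\arcsin$ on $[0,1]$,
$$
|\operatorname{Arg}(U_i/z)|\le\frac{\arcsin(3/5)}{J}<\frac{0.65}{J}.
$$
On $[p_{i-1},p_i]$, the function $\theta+\operatorname{Arg}(U_i/z)$ is a continuous argument of $U_i$. It differs by a constant from the argument in Lemma 3, which stays in $(-r_i\pi/2,r_i\pi/2)$. Therefore
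$$
\theta(p_{i-1})-\theta(p_i)<r_i\pi+1.3/J .
$$
Summing and using (10) yields $\pi\sum_ir_i>(n-\frac12)\pi-1.5>(n-1)\pi$, so $\sum_ir_i\ge n$.

Finally, let $\omega_j\in\mathcal B$ and take $\varpi\equiv\omega_j$. By (10), every phase has $|\theta_j|>(n-1)\pi/2$ at $p=0$ or at $p=1$. As $\operatorname{Var}\theta\ge2|\theta_j|$, we get $\mu\ge n$. Theorem 4 gives $n\le\mu\le r^*\le n$. ∎

Theorems 1 and 5 together show that the sign of $\mathcal Q$ decides whether reduction can be guaranteed.

**Corollary 6.** Suppose Assumptions 1 and 2 hold, $\mathcal P=[0,1]$ and $n\ge\nu$. Among systems of order $n$ that satisfy Assumption 3, the largest value of $r^*$ is at most $\nu$ if $\mathcal Q\le0$, and equals $n$ if $\mathcal Q>0$.

**Remark 2.** Lemma 3 needs only that $F$ and $F-GH$ are continuous and Hurwitz. The lower bounds therefore also apply to continuous models that are merely stable both in open loop and under the feedback $u=-\psi$. In particular, allowing the model a smaller $\rho>0$ saves no states in Theorem 5.

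## IV. Construction of Admissible Models from the Parametric Moment

We now show that the winding index is the only obstruction, up to $\nu$ states. Section IV-A uses $\mu-1$ states to reproduce the phase to within a right angle. Section IV-B adds one state to raise the gain and $\nu$ states to match the moment exactly. Section IV-C combines the bounds, and Section IV-D illustrates them.

Given $\theta:\mathcal P\to\mathbb R^m$, we set $\theta_{-j}=-\theta_j$ and $\theta_0=0$.

### A. Approximate Matching of the Phase

The next proof combines two known devices. The first is Banach's formula, which expresses total variation as an integral of level crossings [14]. The second, familiar from robust positive realness [15], is that the polynomials whose phase stays within $\pi/2$ of a given function form a convex set. The first bounds the degree at each $p$, and the second gives continuity in $p$ with no increase of degree.

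**Lemma 7.** Let $\mu\ge1$ be an integer and let $\theta:\mathcal P\to\mathbb R^m$ be continuous, with $\operatorname{Var}\theta<\mu\pi$ on $\mathcal P$. There are real monic Hurwitz polynomials $N(\cdot,p)$ and $D(\cdot,p)$ of degree $\mu-1$, continuous in $p$, such that
$$
\operatorname{Re}\left(e^{-\iota\theta_j(p)}\frac{N(\lambda_j,p)}{D(\lambda_j,p)}\right)>0,\qquad j\in\mathcal I,\ p\in\mathcal P. \tag{11}
$$

*Proof.* Put $q=\mu-1$. Let $\Theta(\cdot,p)$ be the odd function that interpolates linearly the values $0,\theta_1,\dots,\theta_m,0$ at $0,\omega_1,\dots,\omega_m,\omega_m+1$ and vanishes beyond $\omega_m+1$. Its total variation on $\mathbb R$ is $2\operatorname{Var}\theta(p)$. Let $\mathcal C(p)$ be the set of monic complex polynomials $P$ of degree $2q$ such that, for all real $\omega$,
$$
P(-\omega)=\overline{P(\omega)},\qquad \operatorname{Re}\big(e^{-\iota\Theta(\omega,p)}P(\omega)\big)>0. \tag{12}
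$$
This set is convex.

*Step 1: $\mathcal C(p)$ is not empty.* Fix $p$. For $c\in(-\pi/2,\pi/2)$, let $\kappa(c)$ be the number of real zeros of $f_c=\cos(\Theta-c)$. Discard the finitely many $c$ for which $f_c$ vanishes at a breakpoint of $\Theta$. For the other $c$, the zeros are finite in number and $f_c$ changes sign at each. Since $f_c=\cos c>0$ for large $|\omega|$, the number $\kappa(c)$ is even.

The zeros are the points where $\Theta\in c+\pi/2+\pi\mathbb Z$. A linear piece of $\Theta$ with increment $\Delta$ therefore contributes $|\Delta|$ to $\int\kappa(c)\,dc$, and
$$
\frac1\pi\int_{-\pi/2}^{\pi/2}\kappa(c)\,dc=\frac2\pi\operatorname{Var}\theta(p)<2\mu .
$$
Hence some remaining $c$ has $\kappa(c)=2h$ with $h\le q$.

Let $t_1,\dots,t_{2h}$ be the zeros of this $f_c$ and let $X(\omega)=\prod_i(\omega-t_i)$. Then $Xf_c\ge0$, with equality only at the $t_i$. Let $Y$ be the real polynomial of degree less than $2h$ with $Y(t_i)=\sin(\Theta(t_i)-c)\in\{-1,1\}$; if $h=0$, take $X=1$ and $Y=0$. For $P_1=e^{\iota c}(X+\iota\delta Y)$,
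$$
\operatorname{Re}(e^{-\iota\Theta}P_1)=Xf_c+\delta\,Y\sin(\Theta-c).
$$
The product $Y\sin(\Theta-c)$ is positive on a neighbourhood of the $t_i$, and $|Y|/(Xf_c)$ is bounded outside it. So the right-hand side is positive on $\mathbb R$ for small $\delta>0$.

As $\Theta$ is odd, the polynomial $\overline{P_1(-\omega)}$ satisfies the same inequality. It follows that
$$
(1+\omega^2)^{q-h}\,\frac{P_1(\omega)+\overline{P_1(-\omega)}}{2\cos c}\in\mathcal C(p).
$$

*Step 2: a continuous choice.* The function $\Theta$ is jointly continuous and vanishes for $\omega$ outside a fixed compact interval. Hence an element of $\mathcal C(p)$ belongs to $\mathcal C(p')$ for all $p'$ near $p$. Cover $\mathcal P$ by finitely many such neighbourhoods and combine the polynomials by a partition of unity. By convexity we obtain a continuous family $P(\cdot,p)\in\mathcal C(p)$.

*Step 3: factorisation.* By (12), $P$ has no real root. Its continuous argument $\Theta+\operatorname{Arg}(e^{-\iota\Theta}P)$ tends to $0$ as $\omega\to\pm\infty$. Each root above the real axis contributes $\pi$ to the total change of argument, and each root below it contributes $-\pi$. So there are $q$ roots on each side.

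The polynomial $P(-\iota s,p)$ is real by (12). It has leading coefficient $(-1)^q$ and $q$ roots on each side of the imaginary axis. It thus equals $N(s,p)D(-s,p)$ for unique real monic Hurwitz $N$ and $D$ of degree $q$. These are continuous in $p$ because no root meets the axis. Finally $N(\iota\omega)/D(\iota\omega)=P(\omega)/|D(\iota\omega)|^2$, so (12) gives (11). ∎

### B. Exact Matching of the Parametric Moment

The construction is stated for arbitrary data. It therefore also applies to an estimated parametric moment that satisfies its hypotheses. Step 2 uses the standard device of placing poles close to boundary interpolation nodes; here the poles are chosen so that the Nyquist curve avoids the disc $|U|\le\rho$.

**Theorem 8.** Suppose Assumption 1 holds and consider the supply rate (4). Let $\mu$ and $\theta$ be as in Lemma 7. Let $z_j=|z_j|e^{\iota\theta_j}$, $j\in\mathcal I$, be continuous on $\mathcal P$, with $|z_{-j}|=|z_j|>\rho$. Then there is an admissible model of order $\mu+\nu$ such that $1+\widehat W(\lambda_j,p)=z_j(p)$ for all $j$ and $p$.

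*Proof.* *Step 1: raising the gain.* Take $N$ and $D$ from Lemma 7. By compactness there is $\delta>0$ with
$$
\big|\operatorname{Arg}\big(e^{-\iota\theta_j}N(\lambda_j)/D(\lambda_j)\big)\big|\le\pi/2-2\delta
$$
for all $j$ and $p$. The functions $|N(\iota\omega)|^2$ and $|D(\iota\omega)|^2$ are positive monic polynomials in $\omega^2$ of equal degree. Again by compactness, there is $c_1\ge0$ with $|D(\iota\omega)/N(\iota\omega)|^2\le1+c_1/(1+\omega^2)$ for all $\omega$ and $p$.

With $\Omega=\max\{1,\omega_m/\delta\}$ and $K\ge1$, let
$$
U_0(s)=\frac{s+K\Omega}{s+\Omega}\,\frac{N(s)}{D(s)} .
$$
At each $\lambda_j$, the argument of the first factor has modulus at most $\delta$. On the imaginary axis its squared modulus is at least $1+(K^2-1)/(1+\omega^2)$. Hence
$$
|U_0(\iota\omega)|^2\ge\frac{\omega^2+K^2}{\omega^2+1+c_1},\qquad
\operatorname{Re}\big(e^{-\iota\theta_j}U_0(\lambda_j)\big)\ge|U_0(\lambda_j)|\sin\delta .
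$$
Put $g_j=e^{-\iota\theta_j}U_0(\lambda_j)-|z_j|$, and fix $K$ so large that, for all $\omega$, $j$ and $p$,
$$
|U_0(\iota\omega)|^2\ge1+\frac2{1+\omega^2},\qquad \operatorname{Re}g_j\ge1. \tag{13}
$$
The maximum principle for $1/U_0$ gives $|U_0|\ge1$ on $\mathbb C_{\ge0}$.

*Step 2: interpolation.* For small $\epsilon>0$ define
$$
U=U_0+\sum_{j\in\mathcal I}\gamma_je_j,\qquad e_j(s)=\frac{\epsilon g_j}{s-\lambda_j+\epsilon g_j}. \tag{14}
$$
All $\mathcal O$-estimates below are uniform in $p$. We have $e_j(\lambda_j)=1$ and $e_j(\lambda_i)=\mathcal O(\epsilon)$ for $i\ne j$. The conditions $U(\lambda_j)=z_j$ are thus a linear system with matrix $I+\mathcal O(\epsilon)$. Its unique solution is continuous in $p$ and satisfies
$$
\gamma_j=-e^{\iota\theta_j}g_j+\mathcal O(\epsilon). \tag{15}
$$
Since $g_{-j}=\overline{g_j}$, uniqueness gives $\gamma_{-j}=\overline{\gamma_j}$. So $\widehat W=U-1$ is real and strictly proper, with the real Hurwitz denominator
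$$
(s+\Omega)D(s)\prod_{j\in\mathcal I}(s-\lambda_j+\epsilon g_j)
$$
of degree $\mu+\nu$. Its controllable canonical form is a continuous, asymptotically stable model with the required moments.

*Step 3: dissipativity.* On $\mathbb C_{\ge0}$ we have $e_j=\mathcal O(1)$ by (13), and $e_j=\mathcal O(\sqrt\epsilon)$ where $|s-\lambda_j|\ge\sqrt\epsilon$. Let $\mathcal D_j=\{s\in\mathbb C_{\ge0}:|s-\lambda_j|\le\sqrt\epsilon\}$. For $s\in\mathcal D_j$ put $\zeta=(s-\lambda_j)/\epsilon$. Then (14) and (15) give
$$
e^{-\iota\theta_j}U(s)=|z_j|+g_j-\frac{g_j^2}{\zeta+g_j}+\mathcal O(\sqrt\epsilon)
=|z_j|+\frac{g_j\zeta}{\zeta+g_j}+\mathcal O(\sqrt\epsilon).
$$
Moreover,
$$
\operatorname{Re}\frac{g_j\zeta}{\zeta+g_j}=\frac{|\zeta|^2\operatorname{Re}g_j+|g_j|^2\operatorname{Re}\zeta}{|\zeta+g_j|^2}\ge0 .
$$
Hence $|U|\ge|z_j|-\mathcal O(\sqrt\epsilon)$ on $\mathcal D_j$. For small $\epsilon$ this exceeds $\rho$ by a fixed margin.

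In the rest of $\mathbb C_{\ge0}$ we have $U=U_0+\mathcal O(\sqrt\epsilon)$ and $|U_0|\ge1$. So $U$ has no zero in $\mathbb C_{\ge0}$.

It remains to consider points $\iota\omega$ outside the sets $\mathcal D_j$. If $|\omega|\le\omega_m+1$, then $|U|^2=|U_0|^2+\mathcal O(\sqrt\epsilon)$. If $|\omega|\ge\omega_m+1$, then
$$
U-U_0=\frac{\epsilon\sum_j\gamma_jg_j}{\iota\omega}+\mathcal O\Big(\frac{\epsilon}{\omega^2}\Big),\qquad U_0=1+\mathcal O\Big(\frac1{|\omega|}\Big).
$$
The sum $\sum_j\gamma_jg_j$ is real, so
$$
|U|^2\ge|U_0|^2+2\operatorname{Re}\big(\overline{U_0}(U-U_0)\big)\ge|U_0|^2-\mathcal O(\epsilon/\omega^2).
$$
In both ranges, (13) gives $|U(\iota\omega)|^2\ge1+1/(1+\omega^2)$ for small $\epsilon$. Since $\rho\le1$, point 2 of Lemma 2 applies for every $p$. ∎

### C. The Least Order

To apply Theorem 8 to system (1), we need the supply to be positive at the interpolation points:
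$$
|1+W(\lambda_j,p)|>\rho,\qquad j\in\mathcal I,\ p\in\mathcal P. \tag{16}
$$
Every admissible system satisfies the non-strict inequality. Assumption 3 implies (16): apply (5) to the real and imaginary parts of $(x,u)=((\lambda_jI-A)^{-1}B,1)$ and add, noting that the left-hand sides sum to zero and that $x\neq0$.

**Theorem 9.** Suppose Assumptions 1 and 2 hold and $\mathcal Q>0$. Every admissible system (1) that satisfies (16) has
$$
\mu\le r^*\le\mu+\nu. \tag{17}
$$
For $\mathcal P=[0,1]$, this class of systems contains:

1. for each $n\ge2$, a system with $r^*=\mu=n$;
2. a system with $\mu=1$ and $r^*\ge\mu+\nu-1$;
3. if $\mathcal R=0$ and $0\notin\sigma(S)$, a system with $\mu=1$ and $r^*=\mu+\nu$.

*Proof.* The lower bound is Theorem 4. For the upper bound, apply Theorem 8 with a phase that realises $\mu$; if $0\in\sigma(S)$, then $z_0>0$ by Lemma 2, as required. Point 1 is Theorem 5. For points 2 and 3 we prescribe the $z_j$ and let Theorem 8 supply the system.

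For point 2 take $z_j=2$, so that $\mu=1$. For a matching model of order $r$, the polynomial $\det(sI-F)(1-\widehat W)$ is monic of degree $r$ and vanishes on $\sigma(S)$. Hence $r\ge\nu$.

For point 3 we have $\rho=1$. Take $z_j=1+\lambda_j$. Then $|z_j|>1$, and $\theta_j=\arctan\omega_j$ has $\operatorname{Var}\theta=2\arctan\omega_m<\pi$, so $\mu=1$.

Suppose an admissible matching model has order at most $\nu$, and fix $p$. After inserting common Hurwitz factors, write $\widehat W=\beta/\chi$ with $\chi$ monic Hurwitz of degree $\nu$ and $\deg\beta<\nu$. Since $\widehat W(\lambda_j)=\lambda_j$,
$$
s\chi(s)-\beta(s)=(s+\gamma)\prod_{j=1}^m(s^2+\omega_j^2)
$$
for some real $\gamma$. Comparing the coefficients of $s^\nu$ shows that $\gamma$ is the coefficient of $s^{\nu-1}$ in $\chi$, so $\gamma>0$. Setting $s=0$ gives $\beta(0)<0$, and thus $U(0)<1$. This contradicts Lemma 2, so $r^*=\nu+1$. ∎

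The next consequence bounds the order by the number of turns that the moments make around the point $-1$. In the worst case each turn costs $2m$ states, that is, $\nu$ or $\nu-1$.

**Corollary 10.** Consider a system as in (17). Suppose that each component of a phase ranges over an interval of length at most $2\pi\ell$, with $\ell\ge0$. Then
$$
r^*\le2m\ell+m+\nu+2 .
$$
In particular, at any fixed parameter value, $m+\nu+2\le3\nu/2+2$ states suffice. Conversely, for every $\ell\ge0$ there is such a system on $[0,1]$ with $r^*>2m\ell$.

*Proof.* Let $\bar\theta_j$ be the midpoint of the range of $\theta_j$, and put $\bar\theta_0=\bar\theta_{m+1}=0$. Choose $c$ uniformly in $(0,2\pi)$ and shift each $\theta_j$ by a multiple of $2\pi$ so that $\bar\theta_j\in(c-2\pi,c]$. The two end values remain $0$.

Suppose two consecutive midpoints cut the circle into arcs of lengths $\Delta$ and $2\pi-\Delta$. After the shift, their distance is $2\pi-\Delta$ if $c$ falls in the first arc, and $\Delta$ otherwise. Its mean is $\Delta(2\pi-\Delta)/\pi\le\pi$. So some $c$ gives $\operatorname{Var}\bar\theta\le(m+1)\pi$.

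Since $|\theta_j-\bar\theta_j|\le\pi\ell$, we get $\operatorname{Var}\theta\le(m+1+2m\ell)\pi$ on $\mathcal P$. Thus $\mu\le2m\ell+m+2$, and (17) gives the bound. A fixed parameter value corresponds to $\ell=0$.

For the converse, apply Theorem 8 with $|z_j|=2$ and $\theta_j(p)=(-1)^j2\pi\ell p$ for $j=1,\dots,m$. Every phase of the resulting system has $\operatorname{Var}(\theta(1)-\theta(0))=4\pi m\ell$. Hence $\operatorname{Var}\theta\ge2\pi m\ell$ at one endpoint, and $r^*\ge\mu>2m\ell$. ∎

**Remark 3.** A fit to sampled parameter values does not reveal the obstruction. Consider a system as in (17) on an interval $\mathcal P$, and any finite set of samples. At each sample choose arguments with $\operatorname{Var}\le(m+1)\pi$, as in the last proof. Interpolate these arguments and the moduli $|z_j|$ piecewise linearly, keeping them constant beyond the extreme samples. Since $\operatorname{Var}$ is convex, Theorem 8 gives a model of order $m+\nu+2$ that is admissible on all of $\mathcal P$ and exact at every sample. For the system of Theorem 5 with $n>m+\nu+2$, its relative error at each $\omega_j\in\mathcal B$ must nevertheless exceed 50% at some unsampled parameter value.

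### D. Illustration of the Results

Take $\sigma(S)=\{\pm\iota\}$, so that $\nu=2$ and $m=1$, and the supply rate $uy+\epsilon y^2$ with any $\epsilon>0$. Consider the system of Theorem 5 with $n=1000$ and $1\in\mathcal B$. The results above give the following orders.

| Properties preserved | Where the moment is matched | Least order | Source |
|---|---|---|---|
| Stability | all $p\in[0,1]$ | at most 2 | Theorem 1 |
| Dissipativity | all $p\in[0,1]$ | at most 2 | Theorem 1 |
| Both | one fixed $p$ | at most 5 | Corollary 10 |
| Both, on all of $[0,1]$ | any finite set of $p$ | at most 5 | Remark 3 |
| Both | all $p\in[0,1]$, exactly or within 50% | exactly 1000 | Theorem 5 |

## V. Conclusion

For SISO systems, simple imaginary interpolation points and continuous models, we have determined when parametric moment matching can guarantee stability and dissipativity together. Under Assumptions 1–3, the order $\nu$ of [8] suffices if $\mathcal Q\le0$, whereas for $\mathcal Q>0$ there are systems of every order $n\ge2$ that admit no reduction. In the latter case the least order lies between the winding index $\mu$ and $\mu+\nu$.

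The model of order $\mu+\nu$ uses a large gain and lightly damped poles, and no claim is made about its accuracy away from the interpolation points. The exact position of $r^*$ within (17) for a given system, and the extension to several inputs and outputs, remain open.
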